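# Answering All the Queries About a Node by Answering a Few

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many of the conditional probability distributions of a target node must be known for all the others to follow. For Gaussian distributions, the answer is the number of relevant nodes plus one. For almost all discrete networks of bounded degree, it is governed instead by the distance $r$ from the target to the farthest relevant node: It is of order $r$ for Markov networks, and at most of order $r^2$ for Bayesian networks. Some Bayesian networks attain the latter bound up to a logarithmic factor.

## 1 INTRODUCTION

Suppose that we must predict a target node $T$ from whichever other nodes of a domain $\mathbf U$ happen to be observed. That is, we must answer the query $p(T|\mathbf Z)$ for every $\mathbf Z\subseteq\mathbf U\setminus\{T\}$. Peña et al. (2006) determine which nodes this task needs. Under strict positivity and weak transitivity, the relevant nodes $\mathbf R$ are those joined to $T$ by a path in the minimal undirected independence map of $p$. One may then learn a Bayesian network (BN) for $\mathbf R\cup\{T\}$, as they suggest, or fit one predictor per query (Fletcher Mercaldo and Blume 2020). There remain $2^{|\mathbf R|}$ queries, but their answers come from a single distribution. So we ask of the queries what Peña et al. ask of the nodes: How many are really needed? Let $N(p)$ denote the least number of queries whose answers imply the answers to all the others, when nothing but strict positivity is assumed in drawing the implication.

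We prove that $N(p)=|\mathbf R|+1$ for every Gaussian distribution. Discrete distributions behave differently. Let all the nodes have the same number of states, and let $p$ factorize according to a graph of maximum degree $\Delta$ in which the farthest relevant node is at distance $r$ from $T$. We prove that, for almost all parameter values,

$$r+1\le N(p)\le 5\Delta r+1\quad\text{if the graph is undirected,}$$

$$r/2+1\le N(p)\le 6\Delta^2r^2+1\quad\text{if it is directed and acyclic.}$$

Thus, what counts is the length of the paths that make the nodes relevant, and $N(p)$ can be logarithmic in $|\mathbf R|$. The selected queries even determine the joint distribution of $\mathbf R\cup\{T\}$. Both upper bounds are nearly optimal in $r$: Some undirected graphs require $\Delta r+1$ queries, and some binary BNs with $\Delta=3$ require $\Omega(r^2/\log r)$.

We know of no previous study of $N(p)$, but two lines of work are close. Geiger and Heckerman (1993) and Nilsson et al. (2007) study which nodes are relevant, and leave aside the relations among the answers. Besag (1974), Gelman and Speed (1993), Arnold et al. (2001) and Slavković et al. (2014) study when conditional and marginal distributions determine a joint distribution. Liu et al. (2022) and Cai and Shi (2026) pursue this question for masked prediction. Our problem differs from the second line in two ways. First, all our conditionals are for the same node, so the distant parts of the network are seen only through their effect on it. Second, we minimize the number of conditionals. We borrow the classical fact that $p(T|X)$ and $p(T)$ determine $p(X)$ when the former is a non-singular matrix. Applied node by node, it gives $|\mathbf R|+1$ queries. Our main contribution is to show that one query can do the work of many such steps, and to find the limits of this effect.

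## 2 PRELIMINARIES

Let $\mathbf V=\mathbf U\setminus\{T\}$ and $n=|\mathbf V|\ge1$. We identify a query with its conditioning set $\mathbf Z\subseteq\mathbf V$. Its answer consists of $p(T|\mathbf z)$ for all the states $\mathbf z$. Distributions are strictly positive unless otherwise stated, and equalities between densities hold almost everywhere. A set $\mathcal Q$ of queries is *sufficient* for $p$ when every distribution $q$ that agrees with $p$ on $\mathcal Q$ agrees with it on all the queries. Hence, $N(p)$ is the least size of a sufficient set. We say that $\mathcal Q$ *determines* $p$ when every such $q$ equals $p$. If some set of queries determines $p$, then the two notions coincide.

Expectations are taken with respect to $p$. A function $h$ of $\mathbf U$ is *invisible* to $\mathbf Z$ when

$$E[h|T,\mathbf Z]=E[h|\mathbf Z].\tag{1}$$

For $h=q/p$, the two sides are $q(T,\mathbf Z)/p(T,\mathbf Z)$ and $q(\mathbf Z)/p(\mathbf Z)$. So $q$ agrees with $p$ on $\mathbf Z$ iff $q/p$ is invisible to $\mathbf Z$. For finite state spaces, it follows that $\mathcal Q$ determines $p$ iff only the constants are invisible to all its queries, because any other invisible $h$ yields $q\propto p(1+\epsilon h)$ for small $\epsilon$.

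Suppose that $p=p(\mathbf I)p(\mathbf U\setminus\mathbf I)$ with $T\notin\mathbf I$. Adding $\mathbf I$ to each query turns a sufficient set for $p(\mathbf U\setminus\mathbf I)$ into one for $p$, as is seen by conditioning $q$ on each state of $\mathbf I$. Deleting $\mathbf I$ does the converse, as is seen by taking $q=p(\mathbf I)q(\mathbf U\setminus\mathbf I)$. Therefore, we may discard the nodes outside the connected component of $T$, and we assume that all the graphs are connected. For a Gaussian distribution and its minimal undirected independence map, this means that $\mathbf V=\mathbf R$ (Peña et al. 2006, Theorem 2).

In the discrete case, every node has the states $0,\dots,k-1$ with $k\ge2$. If $G$ is a directed and acyclic graph (DAG), then $M(G)$ denotes the distributions $\prod_Xp(X|Pa(X))$, whose parameters are the conditional probability tables. If $G$ is an undirected graph (UG), then $M(G)$ denotes the distributions proportional to a product of potentials, one per complete set, whose parameters are the entries of the potentials. *Almost all* means outside a set of parameters of Lebesgue measure zero. A polynomial in the parameters that is non-zero at one point is non-zero at almost all points (Okamoto 1973). As in Meek (1995), we are free to choose that point with zero entries.

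A spanning tree of $G$ ignores the directions of the edges and is rooted at $T$. The words *depth*, *above*, *below*, *upper* and *lower* refer to this tree, whereas *parent* and *child* refer to the directions. A *collider* of a path is a node with two parents on the path. To *wire* a node along a path is to make it

- uniform, if it has no parent on the path,
- a copy of its parent on the path, if it has one, and
- 0 when its parents on the path agree and 1 otherwise, if it has two.

If a whole path is wired then, given that its colliders are 0, its other nodes are equal and their common state is uniform. Such parameters are familiar from the completeness proofs for d-separation (Geiger et al. 1990).

## 3 SELECTING THE QUERIES

We begin with Gaussian distributions, where each relevant node costs exactly one query.

**Theorem 1** *Let $p$ be a Gaussian distribution whose minimal undirected independence map is connected. Then, $n+1$ queries determine $p$, and $N(p)=n+1$.*

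**Proof:** For each $X\in\mathbf V$, choose a shortest path from $T$ to $X$ in the map, and let $\mathbf Z_X$ denote the nodes outside it. Let $q$ agree with $p$ on $\mathbf V$ and on every $\mathbf Z_X$, and let $h=q/p$. By equation (1) for $\mathbf V$, $h$ does not depend on $T$.

Assume that $h$ does not depend on the nodes closer to $T$ than $X$. Then, $h$ is a function of $X$ and $\mathbf Z_X$. Given $\mathbf Z_X=\mathbf z$, the precision matrix of the path is tridiagonal with no zeros next to the diagonal. Hence, the corner entry of its inverse, which is the conditional covariance of $T$ and $X$, is non-zero. Therefore, $p(X|t,\mathbf z)$ runs through a Gaussian location family as $t$ varies. This family is complete, so equation (1) implies that $h$ does not depend on $X$. By induction, $h$ is constant and $q=p$.

Now, take at most $n$ queries. For each of them, let $a_{\mathbf Z}\in\mathbb R^{n+1}$ be the coefficient vector of the residual $T-E[T|\mathbf Z]$. Choose $v\ne0$ orthogonal to all these vectors, and replace the covariance matrix $\Sigma$ of $p$ by $\Sigma+vv^\top$. Since $\Sigma a_{\mathbf Z}$ is unchanged, each residual keeps its mean and variance and remains independent of $\mathbf Z$. So the answers are unchanged, and the queries do not determine $p$. □

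In the discrete case, we also remove the dependence of $h$ on the nodes in stages, but a stage may treat many nodes. Let $T\in\mathbf D\subseteq\mathbf U$ and $\mathbf X\subseteq\mathbf U\setminus\mathbf D$. Choose disjoint subsets $\mathbf Y$ and $\mathbf H$ of $\mathbf D\setminus\{T\}$, called the *probes* and the *hidden* nodes, and let $\mathbf E=\mathbf V\setminus\mathbf X\setminus\mathbf Y\setminus\mathbf H$. For a state $\mathbf e$, consider the matrix with rows $(t,\mathbf y)$, columns $\mathbf x$, and entries

$$\Gamma_{t,\mathbf y}(\mathbf x)=p(t,\mathbf x,\mathbf y,\mathbf e)\,p(\mathbf y,\mathbf e)-p(t,\mathbf y,\mathbf e)\,p(\mathbf x,\mathbf y,\mathbf e).\tag{2}$$

Its kernel consists of the functions $g(\mathbf x)$ such that $E[g|t,\mathbf y,\mathbf e]=E[g|\mathbf y,\mathbf e]$ whenever $p(t,\mathbf y,\mathbf e)>0$. We call $\mathbf X$ a *batch* for $\mathbf D$ when, for some $\mathbf Y$ and $\mathbf H$ and some parameter values (zeros allowed), the kernel for $\mathbf e=\mathbf 0$ contains only the constants. Equivalently, $\Gamma$ has rank $k^{|\mathbf X|}-1$.

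**Theorem 2** *Let $G$ be a UG or a DAG. Let $\mathbf X_1,\dots,\mathbf X_m$ partition $\mathbf V$, with each $\mathbf X_i$ a batch for $\{T\}\cup\mathbf X_1\cup\dots\cup\mathbf X_{i-1}$. Then, $m+1$ queries determine almost all $p\in M(G)$. Moreover, a node outside $\mathbf D$ is by itself a batch for $\mathbf D$ if all the nodes above it in a spanning tree are in $\mathbf D$. In particular, $n+1$ queries determine almost all $p\in M(G)$.*

**Proof:** Up to normalization, the minors of $\Gamma$ are polynomials in the parameters. Relabeling the states of the nodes in $\mathbf E$ turns parameters that work for $\mathbf e=\mathbf 0$ into parameters that work for any given $\mathbf e$. So, for almost all $p$, the kernel contains only the constants for every batch and every $\mathbf e$.

Take the query $\mathbf V$ and, for each batch, the query $\mathbf Y\cup\mathbf E$. Let $h$ be invisible to all of them. Then, $h$ does not depend on $T$. If it does not depend on $\mathbf X_1,\dots,\mathbf X_{i-1}$ either then, for each $\mathbf e$, it is a function of $\mathbf X_i$ that lies in the kernel. Hence, it does not depend on $\mathbf X_i$. By induction, $h$ is constant.

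For a single node $X$, use no probes and consider the tree path from $T$ to $X$. In a UG, hide the inner nodes of the path, give its edges the identity matrix as potential, and set the other potentials to 1. In a DAG, hide the inner non-colliders, wire the path, and make the other nodes uniform. In both cases, given $\mathbf E=\mathbf 0$, $T$ is uniform and equal to $X$. So the kernel contains only the constants. □

Consequently, sufficient sets and determining sets coincide for almost all $p\in M(G)$. The next theorem limits how far below $n+1$ we can hope to go. It has no exceptional parameters.

**Theorem 3** *Let $\mathcal Q$ determine a discrete distribution $p$. If some node is at distance $\rho$ from $T$ in an undirected independence map of $p$, then $|\mathcal Q|\ge\rho+1$. Moreover, $|\mathcal Q|\ge\log_2(n+2)$.*

**Proof:** Let the level of a query $\mathbf Z$ be the largest distance from $T$ to a node in $\mathbf U\setminus\mathbf Z$. We prove that every level $j\in\{0,\dots,\rho\}$ occurs in $\mathcal Q$. Let $\mathbf L$ and $\mathbf F$ denote the nodes at distance $j$ and at distance greater than $j$, respectively. Let $g$ be the indicator of one state of $\mathbf L$, and put

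$$h=\frac{g\,\chi(\mathbf F)}{p(\mathbf F|\mathbf L)},\qquad\chi(\mathbf F)=\prod_{X\in\mathbf F}\big(1[X=0]-1[X=1]\big).\tag{3}$$

This function is not constant. A query of level less than $j$ contains $\mathbf L\cup\mathbf F$, so $h$ is invisible to it. A query of level greater than $j$ omits a node of $\mathbf F$. Since $\mathbf L$ separates $\mathbf F$ from the rest, $ph=p(\mathbf U\setminus\mathbf F)\,g\,\chi(\mathbf F)$, which sums to zero over that node. So both sides of equation (1) vanish. Therefore, $\mathcal Q$ must contain a query of level $j$.

For the second bound, let $\mathbf O_1,\mathbf O_2,\dots$ be the sets $\mathbf V\setminus\mathbf Z$ with $\mathbf Z\in\mathcal Q$, sorted by increasing size, and let $s_j=|\mathbf O_1\cup\dots\cup\mathbf O_j|$. Since level 0 occurs, $s_1=0$. Assume that $s=s_j<n$. The functions of the other $n-s$ nodes of $\mathbf V$ are invisible to the first $j$ queries. So the remaining queries must impose at least $k^{n-s}-1\ge k^{n-s-1}$ linear equations on them.

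Query $j+i$ imposes at most $(k-1)k^{n-|\mathbf O_{j+i}|}$ equations. If $|\mathbf O_{j+i}|>s+i$ for all $i\ge1$, then the total is less than $k^{n-s-1}$. Hence, $|\mathbf O_{j+i}|\le s+i$ for some $i\ge1$, and

$$s_{j+i}+2\le(i+1)s+i^2+2\le2^i(s+2).$$

Repeating this step from $j=1$ until $s_j=n$ gives $n+2\le2^{|\mathcal Q|}$. □

The lower bounds in section 1 follow. For a DAG, we apply the theorem to the moral graph, where distances are at least half of those in the DAG with its directions ignored.

We now show that the first bound has the right order for UGs of bounded degree. The idea is to use the states of the probes as switches, so that different rows of one answer imitate different queries.

**Theorem 4** *Let $G$ be a UG with a spanning tree of depth $r$ and maximum degree $\Delta$. Then, at most $5\Delta r+1$ queries determine almost all $p\in M(G)$.*

**Proof:** Let $\mathbf D$ contain all the nodes of depth less than $\ell$, and let $\mathbf X$ be a set of nodes of depth $\ell$ outside $\mathbf D$. Assume that there are disjoint subtrees $P_X$ with $X\in\mathbf X$, each having exactly three leaves: The node $X$, and two probes $Y_X,Y'_X\in\mathbf D\setminus\{T\}$ of depth $\ell-1$ or $\ell$. We first prove that $\mathbf X$ is a batch for $\mathbf D$.

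Hide all the nodes of depth less than $\ell$ except $T$ and the probes. Give the identity potential to the edges of $P_X$ that do not end in a probe, so that all the nodes of $P_X$ other than the probes equal $X$. On the two remaining edges, use the potentials

$$1[Y_X=0\text{ or }W=Y_X]\qquad\text{and}\qquad1[Y'_X=0\text{ or }W'=0],$$

where $W$ and $W'$ are the neighbors of the probes in $P_X$. Give every other tree edge the potential that is 2 when its ends agree and 1 otherwise. This matrix is positive and non-singular. Set the remaining potentials to 1. Then, setting both probes to 0 leaves $X$ free, and other settings force $X$ into any state we wish.

Sort $\mathbf X$ as $X_1,X_2,\dots$ by the increasing depth of the top node of $P_X$. Let $g$ be in the kernel of $\Gamma$, and assume that it does not depend on $X_1,\dots,X_{i-1}$. Choose $\mathbf y$ so as to leave $X_1,\dots,X_i$ free and force the later nodes into arbitrary states. The path from $T$ to $X_i$ contains no probe, no node of $\mathbf E$, and no node of a later subtree. Summing out the branches that hang from it contributes a positive factor at each of its nodes. Hence, the $k\times k$ matrix $p(t,x_i,\mathbf y,\mathbf e)$ is a product of positive diagonal matrices and non-singular edge potentials, and so it is non-singular. Since

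$$\sum_{x_i}p(t,x_i,\mathbf y,\mathbf e)\,\big(g-E[g|\mathbf y,\mathbf e]\big)=0\quad\text{for all }t,$$

$g$ does not depend on $X_i$. By induction, $g$ is constant.

By Theorem 2, it remains to partition the nodes of depth $\ell$ into at most $5\Delta$ successive batches. Let $A_1,\dots,A_m$ be their distinct upper neighbors, in depth-first order. If $m\le2$, then at most $2\Delta$ single-node batches suffice. Otherwise, let $S_j$ be the smallest subtree containing $A_j$, $A_{j+1}$ and $A_{j+2}$, with indices modulo $m$.

The tour $A_1,\dots,A_m,A_1$ uses each edge at most twice, so each node lies on at most $\Delta$ of its $m$ paths. As $S_j$ is the union of two consecutive paths, each node lies in at most $2\Delta$ subtrees $S_j$. Color these subtrees greedily by the increasing depth of their top nodes (cf. Gavril 1974). Every earlier subtree that meets $S_j$ contains the top node of $S_j$. So $2\Delta$ colors suffice for subtrees of the same color to be disjoint.

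For each color, take the first lower neighbor of every $A_j$ such that $S_j$ has that color. These nodes form a batch, with probes $A_{j+1}$ and $A_{j+2}$. Do the same for the second lower neighbors, where they exist. This takes at most $4\Delta$ batches. Finally, for each $i\ge3$, all the $i$-th lower neighbors form one batch, with the first two lower neighbors of each $A_j$ as probes. □

The spanning tree is ours to choose. For instance, a complete graph contains a balanced binary tree, so Theorems 3 and 4 give $N(p)=\Theta(\log n)$ for almost all discrete distributions.

BNs raise two new difficulties. A probe may be independent of the node that it is meant to control. Moreover, a node may have to be hidden to open one path although it is a collider of another. The next theorem overcomes both at the price of smaller batches.

**Theorem 5** *Let $G$ be a DAG with a spanning tree of depth $r$ and maximum degree $\Delta$. Then, at most $6\Delta^2r^2+1$ queries determine almost all $p\in M(G)$.*

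**Proof:** By Theorem 2, it suffices to partition the nodes of depth $\ell$ into at most $6\Delta^2\ell$ batches for the set of nodes of smaller depth.

*The partition.* Split these nodes into at most $\Delta$ sets, in each of which no two nodes share their upper neighbor. Let $\mathbf L$ be one such set. Since single nodes are batches, assume that $|\mathbf L|\ge2$. Let $\pi_X$ be the tree path from $T$ to $X\in\mathbf L$. We keep only the edges of these paths, i.e. we let every node ignore its other parents.

Let $B_X$ be the lowest node of $\pi_X$ that lies on another of the paths, and let $W_X$ be its lower neighbor on $\pi_X$. Then, $B_X$ has depth at most $\ell-2$, and $X$ is the only node of $\mathbf L$ below $W_X$. For each node $C$ that is a collider of one of the paths, fix a maximal directed path $\delta_C$ starting at $C$. It runs downwards, so it contains at most one of the nodes $W_X$.

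Say that $X'$ *objects* to $X\ne X'$ when $B_X\in\pi_{X'}$, or when $W_X\in\delta_C$ for some collider $C$ of $\pi_{X'}$. A node objects to at most $(\Delta-1)\ell+\ell=\Delta\ell$ others. So every non-empty subset of $\mathbf L$ has a member involved in at most $2\Delta\ell$ objections within the subset. Therefore, $\mathbf L$ can be split into $2\Delta\ell+1$ classes without internal objections.

Consider a class with at least two nodes. Let the *cell* of $X$ consist of $B_X$ and everything below it. The cells of the class are disjoint and do not contain $T$. Let $A_X$ be the upper neighbor of $B_X$. Dropping the subscripts, we assign to $X$ a probe $Y$ and a constraint on the parameters by the first case that applies:

- (a) $A\to B\leftarrow W$. The probe is $B$ itself. We require $Y=W$ whenever $W\ne0$.
- (b) $B$ has a child off $\pi_X$. This child is the probe. We require $Y=B$ whenever $B\ne0$. If $W\to B$, we also require $B=W$.
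- (c) $B\to W$. The probe is a parent of $B$ off $\pi_X$. We require $B\in\{0,Y\}$.
- (d) $A\leftarrow B\leftarrow W$. The probe is a parent of $B$ off $\pi_X$. We require $B=0$ if $Y\in\{0,W\}$, and $B=1$ otherwise.

Each probe lies in its cell and has depth less than $\ell$. Split the class into the nodes in case (d) and the rest. This gives at most $2\Delta(2\Delta\ell+1)\le6\Delta^2\ell$ sets in all. Let $\mathbf X$ be one of them. We prove that it is a batch. From now on, cells and probes are those of the nodes in $\mathbf X$.

*A triangular matrix.* Hide every node that is an inner non-collider of some $\pi_X$ with $X\in\mathbf X$. Let $\Theta$ be the convex set of parameters that satisfy the constraints above and wire, for each $X\in\mathbf X$, the nodes of $\pi_X$ strictly below $B_X$. Given $\mathbf E=\mathbf 0$, the wiring forces $X=W$ if $W\to B$, and $X=B$ if $B\to W$. Hence, given also $Y=j$, we have $X\in\{0,j\}$ in cases (a)–(c). In case (d), the probability $p(t,\mathbf x,\mathbf y,\mathbf e)$ depends on the state of $X$ only through $1[X=j]$, and not at all if $j=0$.

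Let $\nu_j(x)=1[x=j]$ for $j\ne0$. Let $\nu_0(x)=1[x=0]$ in cases (a)–(c), and $\nu_0(x)=1$ in case (d). Write $y_X$ for the state of the probe of $X$. The products $\nu_{\mathbf y}(\mathbf x)=\prod_X\nu_{y_X}(x_X)$ form a basis of the functions of $\mathbf x$. By the previous paragraph, the row $\Gamma_{t,\mathbf y}$ is a linear combination of the $\nu_{\mathbf y'}$ such that $y'_X\in\{0,y_X\}$ for all $X$.

It now suffices to find, for each $\mathbf y\ne\mathbf 0$, a state $t$ and a point of $\Theta$ at which the coefficient of $\nu_{\mathbf y}$ in $\Gamma_{t,\mathbf y}$ is non-zero. Indeed, these coefficients are polynomials on a convex set, so they are then non-zero simultaneously at some point. There, the corresponding $k^{|\mathbf X|}-1$ rows are linearly independent by triangularity.

Fix $\mathbf y\ne\mathbf 0$ and let $\mathbf J=\{X\in\mathbf X:y_X\ne0\}$. By the *evidence* we mean $\mathbf Y=\mathbf y$ and $\mathbf E=\mathbf 0$. Every table left unspecified below is uniform over the states that $\Theta$ allows. Note that the last node of $\delta_C$ has no children and, thus, is not hidden. So $\delta_C$ reaches $\mathbf E$ or a cell.

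*Cases (a)–(c).* Walk down from $T$ along edges that lead towards $\mathbf J$, taking an edge that points downwards whenever possible. Let $X^*\in\mathbf J$ be the node reached, and let $j=y_{X^*}$. Wire the nodes of $\pi_{X^*}$ strictly above $B_{X^*}$.

We make the evidence force each collider $C$ among these nodes to be 0. Follow $\delta_C$ from $C$ to its first node that is in $\mathbf E$ or in a cell, and let the intermediate nodes copy their predecessors.

- If we stop in $\mathbf E$, let that node copy its predecessor too, unless it is $C$ itself.
- Otherwise, we stop at some $B_X$ with $A_X\to B_X$, and $y_X=0$ by the choice of $X^*$. Case (c) is impossible, because $\delta_C$ would continue to $W_X$ and $X^*$ would object to $X$. In case (a), let $B$ copy $A$ when $W=0$. In case (b), let $B$ copy $A$ and $Y$ copy $B$.

Either way, the evidence forces $C=0$. These choices are compatible, since the paths $\delta_C$ branch off $\pi_{X^*}$ at distinct nodes.

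For each $X\in\mathbf J\setminus\{X^*\}$, set $Y=W$ in case (a), $Y=B$ in case (b), and $B=Y$ in case (c). The evidence then forces $X=y_X$. For $X^*$, proceed as follows.

- In case (a), when $W=0$, let $Y=j$ if $A=0$ and $Y=0$ otherwise.
- In case (b), wire $B$ along $\pi_{X^*}$, and let $Y=j$ when $B=0$.
- In case (c) with $A\to B$, let $B=0$ if $A=0$ and $B=Y$ otherwise. With $B\to A$, let $B$ be uniform on $\{0,Y\}$.

The evidence has positive probability. Given it, $T=A$ if $A\to B$, and $T=B$ otherwise. So, in each case, $T=j$ is possible and implies $\mathbf X=\mathbf y$, while $X^*=0$ is possible too. By equation (2), $\Gamma_{j,\mathbf y}(\mathbf y)>0$. This entry is the coefficient of $\nu_{\mathbf y}$.

*Case (d).* For $X\in\mathbf J$, follow $\pi_X$ upwards from $B_X$ for as long as the edges point upwards. The end $C_X$ of this directed path is $T$ or a collider of $\pi_X$. Choose $X^*\in\mathbf J$ such that $C^*=C_{X^*}$ has the least depth, and let $\mathbf J^*=\{X\in\mathbf J:C_X=C^*\}$. Wire the nodes of $\pi_{X^*}$ strictly above $C^*$.

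Mark the edges of the directed paths from $B_X$ to $C_X$ for all $X\in\mathbf J$. Mark also the edges of $\delta_C$ up to its first node in $\mathbf E$, for every $C$ that is a collider just wired or is some $C_X\ne T$. That node exists: No downward directed path can enter a cell, because $B_X\to A_X$. By the choice of $C^*$, no marked edge points to a node just wired, and the marked edges that point to $C^*$ come from below.

Let each node other than $C^*$ to which marked edges point equal the maximum of its parents along them. The corresponding maximum at $C^*$ is $\beta=\max_{X\in\mathbf J^*}B_X$. If $C^*=T$, let $T=\beta$. Otherwise, let $C^*$ be 0 when its upper neighbor equals $\beta$, and 1 when it does not.

The evidence now forces $T=\beta$, and $B_X=0$ for all $X\in\mathbf J\setminus\mathbf J^*$. It imposes no other condition on $T$ and $\mathbf X$. Recall that, for $X\in\mathbf J$, $B_X=0$ iff $X=y_X$. Let $\mathbf y'$ be $\mathbf y$ with the entries for $\mathbf J^*$ set to 0. Then, for some constant $\gamma>0$,

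$$p(T=0,\mathbf x,\mathbf y,\mathbf e)=\gamma\,\nu_{\mathbf y}(\mathbf x),\qquad p(\mathbf x,\mathbf y,\mathbf e)=\gamma\,\nu_{\mathbf y'}(\mathbf x).$$

Since $\mathbf y'\ne\mathbf y$, the coefficient of $\nu_{\mathbf y}$ in $\Gamma_{0,\mathbf y}$ is $\gamma\,p(\mathbf y,\mathbf e)>0$. □

In Theorems 4 and 5, the queries are constructed from the spanning tree alone. The graph plays no part in recovering $p$ from the answers: $p$ is the only positive normalized solution $q$ of the linear equations $q(t,\mathbf z)=p(t|\mathbf z)q(\mathbf z)$ for the selected queries.

## 4 DISCUSSION ON THE BOUNDS

We now show that neither the factor $\Delta$ in Theorem 4 nor the square of $r$ in Theorem 5 is an artifact of the proofs. We start with UGs.

**Theorem 6** *Let $G$ be the UG formed by $\Delta$ paths of length $r$ that share only their endpoint $T$. Then, $N(p)=\Delta r+1$ for almost all $p\in M(G)$.*

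**Proof:** Here $n=\Delta r$, so Theorem 2 gives the upper bound. Let $\phi=1[T=0]$. For $X\in\mathbf V$, let $X'$ be its lower neighbor, which we omit if there is none. For almost all $p$, the matrix $p(X|T,x')$ is non-singular for every $x'$, as is seen by putting identity potentials on the path from $T$ to $X$ and constant potentials elsewhere. So there is a function $h_X(X,X')$ such that $E[h_X|T,X']=\phi$. Let $h_T=\phi$.

Given a query $\mathbf Z$, let $\mathbf O$ denote the connected component of $T$ after removing $\mathbf Z$. If $X\in\mathbf O$, then $E[h_X|T,\mathbf Z]=\phi$, because $T$ and $X'$ separate $X$ from the rest of $\mathbf Z$. If $X\notin\mathbf O$, then $h_X$ is independent of $T$ given $\mathbf Z$. Hence, $h=\sum_{X\in\mathbf U}c_Xh_X$ is invisible to $\mathbf Z$ iff $\sum_{X\in\mathbf O}c_X=0$.

Any $n$ such equations have a solution $c\ne0$. Let $X$ be a node closest to $T$ with $c_X\ne0$. Then, $h$ is not invisible to the query that omits exactly the path from $T$ to $X$. So $h$ is not constant, and $n$ queries cannot determine $p$. □

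With a single path, this theorem also shows that the lower bound $r+1$ is attained. We now turn to DAGs. The *comb* of size $m$ has the nodes $X_{i,j}$ with $1\le i\le m$ and $0\le j\le m$, the edges $X_{i,j+1}\to X_{i,j}$ and $X_{i+1,0}\to X_{i,0}$, and the target $T=X_{1,0}$. We call $X_{i,1},\dots,X_{i,m}$ the $i$-th *tooth*. The comb has $\Delta\le3$ and $r=2m-1$.

**Theorem 7** *Let $G$ be the comb of size $m$ with binary nodes. Then, $N(p)\ge m^2/(4\log_2m+8)$ for almost all $p\in M(G)$.*

**Proof:** By Theorem 2, we may assume that $N=N(p)$ queries determine $p$, and that $N\le2m^2$. Place a token on the first node of each tooth. We will move the tokens down one step at a time, removing a token when it passes the last node. This takes $m^2$ moves.

At any stage, let $\mathbf L$ denote the nodes with a token, and $\mathbf F$ the nodes below them. For an arbitrary function $g$ of $\mathbf L$, define $h_g$ by equation (3). The map $g\mapsto h_g$ is linear and injective. Since $\mathbf F$ is independent of the rest given $\mathbf L$, the proof of Theorem 3 shows that $h_g$ is invisible to every query that omits a node of $\mathbf F$.

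Consider a query $\mathbf Z\supseteq\mathbf F$. Let $\mathbf O$ denote the nodes whose directed path to $T$, endpoints included, avoids $\mathbf Z$. Let $\mathbf S=\mathbf L\cap\mathbf O$. The children of the nodes in $\mathbf O$ are in $\mathbf O$, and their parents are in $\mathbf O\cup\mathbf Z$. So, given $\mathbf Z$, $\mathbf O$ is independent of the remaining nodes and has the distribution $\prod_{X\in\mathbf O}p(X|Pa(X))$. In particular, $h_g$ is invisible to $\mathbf Z$ if $\mathbf S=\emptyset$. Call a query *live* when $\mathbf Z\supseteq\mathbf F$ and $\mathbf S\ne\emptyset$.

We bound the number of equations needed to make $h_g$ invisible to a live query. Since $T$ is binary, invisibility means that $h_g$ and $T$ are uncorrelated given each $\mathbf z$. Fix a state $\mathbf l$ of $\mathbf L\setminus\mathbf S$. The teeth are marginally independent, so Bayes' rule shows that $p(\mathbf s|\mathbf z)h_g$ equals $p(\mathbf s)g(\mathbf s,\mathbf l)$ times a factor that does not depend on $\mathbf s$. Therefore, it suffices that, for every $\mathbf l$, the function $p(\mathbf s)g(\mathbf s,\mathbf l)$ is orthogonal to the constants and to all the functions $\eta_{\mathbf z}(\mathbf s)=p(T=1|\mathbf s,\mathbf z)$.

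These functions span a small space. Let $P_i=p(X_{i,0}=1|\mathbf s,\mathbf z)$. If $X_{i,0}\in\mathbf O$, then its parents are independent given $\mathbf s$ and $\mathbf z$, and

$$P_i=\beta_i+\alpha_iP_{i+1},$$

with $\alpha_m=0$. If the $i$-th tooth has a node in $\mathbf S$, then $\alpha_i$ and $\beta_i$ depend only on the state of that node. Otherwise, they depend only on $\mathbf z$. The recursion ends at $i=m$ or at a node of $\mathbf Z$. Let $i_1<\dots<i_s$ be the teeth with a node in $\mathbf S$, where $s=|\mathbf S|$. Expanding $\eta_{\mathbf z}=P_1$ shows that it lies in the span of the $2s+1$ functions

$$\alpha_{i_1}\cdots\alpha_{i_a}\quad(0\le a\le s),\qquad\alpha_{i_1}\cdots\alpha_{i_{a-1}}\beta_{i_a}\quad(1\le a\le s).$$

These include the constant 1 and do not depend on $\mathbf z$. So at most $(2s+1)2^{|\mathbf L|-s}$ linear equations on $g$ make $h_g$ invisible to the query.

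Let $\sigma=2\log_2N+6$. If $s\ge\sigma$, then $(2s+1)2^{-s}\le4\cdot2^{-s/2}\le1/(2N)$. Assume that $\mathbf L\ne\emptyset$ and that none of our $N$ queries is live with $s<\sigma$. Then, either none is live, or $|\mathbf L|\ge6$ and at most $2^{|\mathbf L|-1}$ equations are needed in all. In both cases, the $h_g$ that are invisible to all the queries form a space of dimension at least two. This is a contradiction, because the queries determine $p$.

Thus, while tokens remain, some query is live with $s<\sigma$. Move each token in its set $\mathbf S$ one step. The moved tokens land in $\mathbf Z$ or are removed, and the paths from the other tokens to $T$ already meet $\mathbf Z$. So this query is never live again. Consequently, $m^2\le N\sigma\le N(4\log_2m+8)$. □

The directions of the edges are responsible for this bound. If we drop them, then Theorem 4 shows that fewer than $30m$ queries suffice on the same comb.

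## 5 AN EXAMPLE

Let $G$ be the UG in which $T$ is adjacent to $A$ and $B$, $A$ is further adjacent to $A_1,\dots,A_d$, and $B$ is further adjacent to $B_1,\dots,B_d$, with $d\ge3$. By Theorem 1, a Gaussian distribution with this minimal independence map needs $2d+3$ queries. For almost all $p\in M(G)$, the $d+5$ queries that omit the following subsets of $\mathbf V$ suffice:

$$\emptyset,\ \{A\},\ \{B\},\ \{A,A_1\},\ \{A,A_2\},\ \{B,B_1\},\ \{B,B_2\},\ \text{and}\ \{A,B,A_i,B_i\}\ \text{for }3\le i\le d.$$

The first seven treat one node each. Each of the others treats the batch $\{A_i,B_i\}$, with probes $A_1,A_2,B_1,B_2$. Under the parameters in the proof of Theorem 4, some states of the probes fix $B_i$ and leave $A_i$ free, so the query acts as if only $A$ and $A_i$ were unobserved. Other states do the opposite.

Hence, the proof exploits context-specific independencies. Peña et al. (2006) observe that these are absent from Gaussian distributions and have measure zero in discrete BNs. For our problem, the difference between absent and rare is decisive, because one exceptional distribution establishes the rank of $\Gamma$ for almost all the others. The saving grows with the branching of the graph. On the complete binary tree of depth 20 with $T$ at the root, a Gaussian distribution needs 2,097,151 queries, whereas almost every discrete Markov network needs between 21 and 301.

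## 6 CONCLUSIONS

We have studied how many queries about a target node imply all the others. For Gaussian distributions, the number is given by the size of the relevant set. For almost all discrete networks of bounded degree, it is governed by the radius of that set around the target. The dependence is linear for Markov networks and, up to a logarithmic factor, quadratic in the worst case for binary BNs.

Our results count conditioning sets and assume exact answers. Each answer may be a large table, and we make no claim about the sample size needed to estimate it or about the stability of the reconstruction. We have also assumed a single target and a common number of states. We leave open the logarithmic gap between Theorems 5 and 7, and whether BNs with three or more states per node obey a linear bound. The proof of Theorem 7 does not settle the latter, because it relies on a binary node passing a single number towards the target.

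**References**

Arnold, B. C., Castillo, E., Sarabia, J. M.: Conditionally Specified Distributions: An Introduction. Statistical Science 16 (2001) 249-274.

Besag, J.: Spatial Interaction and the Statistical Analysis of Lattice Systems. Journal of the Royal Statistical Society B 36 (1974) 192-236.

Cai, Y., Shi, J. Q.: An Identifiability Theory of Masked Prediction: Mode Blindness and Mask Schedules. arXiv:2608.01383 (2026).

Fletcher Mercaldo, S., Blume, J. D.: Missing Data and Prediction: The Pattern Submodel. Biostatistics 21 (2020) 236-252.

Gavril, F.: The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs. Journal of Combinatorial Theory B 16 (1974) 47-56.

Geiger, D., Heckerman, D.: Dependence and Relevance: A Probabilistic View. Manuscript (1993). arXiv:1611.02126.

Geiger, D., Verma, T., Pearl, J.: Identifying Independence in Bayesian Networks. Networks 20 (1990) 507-534.

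Gelman, A., Speed, T. P.: Characterizing a Joint Probability Distribution by Conditionals. Journal of the Royal Statistical Society B 55 (1993) 185-188. Corrigendum in 61 (1999) 483.

Liu, B., Hsu, D., Ravikumar, P., Risteski, A.: Masked Prediction: A Parameter Identifiability View. In Advances in Neural Information Processing Systems 35 (2022).

Meek, C.: Strong Completeness and Faithfulness in Bayesian Networks. In Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence (1995) 411-418.

Nilsson, R., Peña, J. M., Björkegren, J., Tegnér, J.: Consistent Feature Selection for Pattern Recognition in Polynomial Time. Journal of Machine Learning Research 8 (2007) 589-612.

Okamoto, M.: Distinctness of the Eigenvalues of a Quadratic Form in a Multivariate Sample. Annals of Statistics 1 (1973) 763-765.

Peña, J. M., Nilsson, R., Björkegren, J., Tegnér, J.: Identifying the Relevant Nodes Without Learning the Model. In Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence (2006).

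Slavković, A. B., Zhu, X., Petrović, S.: Fibers of Multi-Way Contingency Tables Given Conditionals: Relation to Marginals, Cell Bounds and Markov Bases. arXiv:1401.1397 (2014).
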